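\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent Proof:}{\hfill$\Box$\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sh}{\widehat S}
\newcommand{\Kc}{\mathcal K^{+}}
\newcommand{\Ka}{\mathcal K^{\rm all}}
\newcommand{\Ks}{\mathcal K_*}

\title{Exact optimality of minimum bias tapers\\
and the gain from negative weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum bias tapers of Riedel and Sidorenko minimize a leading order
approximation to the square error among multitaper spectral estimates with
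nonnegative weights. For Gaussian series, we remove both the approximation
and the sign restriction. For complex data, and for real data at the zero
and Nyquist frequencies, the minimum bias tapers with explicit weights give
the unique minimax estimate among normalized nonnegative quadratic forms.
This holds for the true mean square error and every sample size $N$.
Negative weights improve this estimate, apart from an explicit degenerate
case. When accuracy is expressed as an equivalent number of tapers, the gain
is less than one taper for every $N$. As $N\to\infty$, the number of tapers
grows like $N^{4/5}$, and the largest possible gain converges to
$\frac12-\frac{2}{\pi^2}=0.297\ldots$ at every frequency, for real and for
complex data. An explicit lag window estimate attains this limit. For the
local loss of Riedel and Sidorenko, the same bound and the same limit hold
against all estimators, quadratic or not.
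\end{abstract}

\section{Introduction}

Let $x_1,\ldots,x_N$ be a sample from a zero mean stationary Gaussian series
with spectral density $S$. Thomson's multitaper estimate \cite{T82} of
$S(f_0)$ is
\begin{equation}\label{mt}
 \Sh=\sum_k\mu_k\Bigl|\sum_{n=1}^N\xi^{(k)}_nx_ne^{-2\pi inf_0}\Bigr|^2,
 \qquad \sum_k\mu_k=1,
\end{equation}
where the tapers $\xi^{(k)}\in\mathbb R^N$ are orthonormal. Let $V^{(k)}$ be
the Fourier transform of $\xi^{(k)}$, and let $L=|S''(f_0)|/2S(f_0)$. To
leading order, the relative square error of \eqref{mt} is the local loss
\begin{equation}\label{rs}
 L^2\Bigl(\sum_k\mu_k\int_{-1/2}^{1/2}f^2|V^{(k)}(f)|^2df\Bigr)^2
 +\sum_k\mu_k^2 .
\end{equation}
Extending work of Papoulis \cite{P73} on a single taper, Riedel and
Sidorenko \cite[Theorem 5.2]{RS95} proved that for $\mu_k\ge0$ the loss
\eqref{rs} is minimized by the minimum bias (MB) tapers. These are the
eigenvectors of the Toeplitz matrix with symbol $f^2$.

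Their theorem leaves two questions. First, the periodogram smoothed with a
parabolic kernel \cite{P62,A91} has the same optimal error to leading order,
so a leading order loss cannot show that the MB tapers are really better.
Second, the theorem does not compare them with estimators which have negative
weights or are not quadratic.

Later work gives error bounds for the Slepian tapers \cite{AR17,KRD22} and
shows that they attain the minimax rate in the uniform norm \cite{RSp21}.
Weights are optimized for a prescribed peaked spectrum in \cite{H99}.
Quadratic estimators with weights of either sign are studied, at the level
of rates, in \cite{ASC24}. Finite sample optimality is obtained in
\cite{D24} for the related problem of testing a mean. We know of no earlier
result which identifies the minimax multitaper estimate for finite $N$, or
which is precise enough to separate it from the best estimate with signed
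weights.

We answer both questions. We treat two losses: the true maximal mean square
error, for all normalized quadratic estimators, and the local loss, extended
to all estimators. We measure accuracy by the equivalent number of tapers,
which is the reciprocal of the loss (doubled for real data at $f_0=0$ or
$\frac12$). Let $\Ka$ be its best value, and let $\Kc$ be its best value
over estimators which are convex functions of the data. A quadratic form is
convex exactly when its weights are nonnegative. For both losses, we prove
the following.
\begin{quote}
(i) For complex data, and for real data at $f_0=0$ or $\frac12$, the MB
tapers with explicit weights give the only convex estimator which attains
$\Kc$. Moreover, $0\le\Ka-\Kc<1$ for every $N$.

(ii) For real or complex data at any fixed frequency,
\begin{equation}\label{main}
 \Kc=B_N-\frac12+o(1),\qquad \Ka=B_N-\frac{2}{\pi^2}+o(1),
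\end{equation}
where $B_N$ is given by \eqref{BN} and has order $N^{4/5}$.
\end{quote}

Section 2 defines the losses. Section 3 locates the eigenvalues of the MB
tapers, and Section 4 derives the two constants in \eqref{main}. In
Section 5, we prove (i) and the first half of (ii), and we show that the
sinusoidal tapers attain $\Kc$ up to $o(1)$. In Section 6, we construct a lag
window estimate which attains $\Ka$ up to $o(1)$. The Appendix proves an
eigenvalue bound needed for real data.

\section{Spectral Estimators and Their Losses}

Functions of frequency have period one, and a formula such as $f^2$ refers
to $|f|\le\frac12$. Integrals without limits are over one period. Spectral
densities are continuous. We write $\hat h_j$ for the Fourier coefficients
of $h$, $a\wedge b=\min(a,b)$, $\preceq$ for the order of Hermitian matrices,
and $\|\cdot\|_F$ for the Frobenius norm. With
$e(f)=(e^{2\pi inf})_{n=1}^N$, put
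\[
 T(h)=\int h(f)\,e(f)e(f)^*df,\qquad A=T(f^2).
\]
The data vector $x$ has covariance $T(S)$. There are three cases:
\begin{center}
\begin{tabular}{|c|l|c|c|c|c|}
\hline
Case & Data & $Z$ & $r=|Z|$ & $\rho$ & $\gamma=\rho/r$\\ \hline
1 & circular complex, any $f_0$ & $\{f_0\}$ & 1 & 1 & 1\\
2 & real, $f_0\in\{0,1/2\}$ & $\{f_0\}$ & 1 & 2 & 2\\
3 & real, $0<f_0<1/2$ & $\{f_0,-f_0\}$ & 2 & 2 & 1\\ \hline
\end{tabular}
\end{center}
We set $p(f)=\dist(f,Z)^2$, with distance taken modulo one, and
$h_Z(f)=\sum_{z\in Z}h(f-z)$. For real data, spectra and their perturbations
are even. The matrices $G,H$ of quadratic forms are Hermitian in Case 1 and
real symmetric otherwise. When $x$ has covariance $\Sigma$,
\begin{equation}\label{mom}
 \E\,x^*Gx=\tr G\Sigma,\qquad
 \Cov(x^*Gx,x^*Hx)=\rho\tr G\Sigma H\Sigma .
\end{equation}
The variance of $x^*Gx$ increases with $\Sigma$, even for indefinite $G$,
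because
\[
 \tr[(G\Sigma')^2]-\tr[(G\Sigma)^2]
 =\tr G(\Sigma'-\Sigma)G(\Sigma'+\Sigma)\ge0
 \qquad(0\preceq\Sigma\preceq\Sigma').
\]

We measure the curvature of a function at $f_0$ by
\[
 c(h)=\sup_{0<g\le1/2}\frac{|h(f_0+g)+h(f_0-g)-2h(f_0)|}{2g^2}.
\]
Fix $L>0$. The two losses are denoted by $R_\tau$, where $\tau=L$ or
$\tau=0$.

The {\em maximal mean square error} is
\[
 R_L(\Sh)=\sup_{S\in\mathcal F}\E_S\bigl(\Sh-S(f_0)\bigr)^2,\qquad
 \mathcal F=\{S:\ c(S)\le L,\ \ 0\le S\le1+Lp\}.
\]
The class $\mathcal F$ contains all spectra with $S\le1$ and $|S''|\le2L$.
In Case 2 it consists of all spectra with $S(f_0)\le1$ and $c(S)\le L$.
Other levels follow by scaling. The {\em competitors} for $R_L$ are all
quadratic forms $x^*Gx$ with $\tr G=1$, which is the normalization in
\eqref{mt}.

For the {\em local loss}, the competitors are all measurable real functions
$\Sh(x)$ with mean one and finite variance under the white spectrum
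$S\equiv1$. Let $\beta(\Sh)$ be the least constant such that
\begin{equation}\label{beta}
 \Bigl|\frac{d}{dt}\E_{1+th}\Sh\,\Big|_{t=0}-h(f_0)\Bigr|\le\beta\,c(h)
\end{equation}
for all continuous $h$ with $c(h)<\infty$. If there is no such constant,
$\beta=\infty$. (The derivative exists; see the proof of
Lemma~\ref{dual}.) We define
\[
 R_0(\Sh)=L^2\beta(\Sh)^2+\Var_1\Sh .
\]
For the estimate \eqref{mt} with $\mu_k\ge0$ in Case 1, $R_0$ is exactly
\eqref{rs}; see \eqref{exact}.

In Cases 1 and 2, an equally weighted $K$ taper estimate has variance
$\gamma/K$ in unit white noise. We therefore call $\gamma/R_\tau(\Sh)$ the
{\em equivalent number of tapers}. Its supremum over all competitors is
$\Ka$, and its supremum over convex competitors is $\Kc$. {\em Every
statement below holds for both $\tau=0$ and $\tau=L$.} In asymptotic
statements, $N\to\infty$ with $L$ and $f_0$ fixed.

Let $M=\operatorname{diag}e(f_0)$. The estimate \eqref{mt} is
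$\Sh_Q=x^*MQM^*x$, where $Q=\sum_k\mu_k\xi^{(k)}\xi^{(k)T}$ is real symmetric
with trace one. Its spectral window $W_Q(f)=e(f)^*Qe(f)$ is even and has
integral one, and $\E_S\Sh_Q=\int W_Q(g)S(f_0+g)\,dg$. The absolute bias is
therefore at most $c(S)\int f^2|W_Q|$. Since the variance is monotone,
\begin{equation}\label{up}
 R_\tau(\Sh_Q)\le L^2\Bigl(\int f^2|W_Q|\Bigr)^2+\Var_{1+\tau p}\Sh_Q .
\end{equation}
In Cases 1 and 2 we have $T(p)=MAM^*$, and the last term equals
$\gamma\tr[(Q(I+\tau A))^2]$.

All our upper bounds on the loss come from \eqref{up}. Hence the results for
$R_0$ also hold for a uniform version of it, in which
$|\E_S\Sh-S(f_0)|\le\beta c(S)$ is required for all $S$ and the variance is
maximized over $S\le1$. That loss is at least $R_0$ and still satisfies
\eqref{up}.

We use three standard facts. For bounded real $h,d$, and for $\Psi$ convex on
an interval containing the range of $h$,
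\begin{gather}
 T(h)^2\preceq T(h^2),\label{T1}\\
 \tr\Psi(T(h))\le N\int\Psi(h),\label{T2}\\
 \tr T(h)T(d)=\sum_j(N-|j|)_+\hat h_j\hat d_{-j}
 =\iint h(f)\,d(f+g)\frac{\sin^2\pi Ng}{\sin^2\pi g}\,df\,dg.\label{T3}
\end{gather}
The first is Bessel's inequality, and the third is a direct computation. For
the second, write each eigenvalue as $\int h|e^*\xi|^2$, with $\xi$ in an
orthonormal eigenbasis, and use Jensen's inequality and
$\sum_\xi|e^*\xi|^2=N$.

\section{Eigenvalues of the Minimum Bias Tapers}

The MB tapers $\nu^{(k)}$ are orthonormal eigenvectors of $A$, with
eigenvalues $\lambda_1\le\cdots\le\lambda_N$. The sinusoidal tapers of
\cite{RS95} are $v^{(k)}_n=\sqrt{2/(N+1)}\sin\frac{\pi kn}{N+1}$. Put
\[
 D=\sum_{k=1}^N\frac{k^2}{4(N+1)^2}\,v^{(k)}v^{(k)T},\qquad
 \bar\lambda_k=\frac{k^2}{4N^2}.
\]
The asymptotics of Toeplitz eigenvalues are well studied
\cite{KMS53,DIK,R27}. We need bounds valid for every $k$ and $N$, and we
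derive them from the tridiagonal inverse of the Kac--Murdock--Szeg\H{o}
matrix.

\begin{lemma}\label{eig}
We have $D\preceq A$, and
$\frac{k^2}{4(N+1)^2}\le\lambda_k\le\bar\lambda_k$ for $1\le k\le N$.
\end{lemma}

\begin{proof}
The diagonal entries of $A$ are $\frac1{12}$, and the others are
$(-1)^{n-m}/(2\pi^2(n-m)^2)$. With $P_y=[(-e^{-y})^{|n-m|}]$, this gives
\[
 A=\frac{I}{12}+\frac1{2\pi^2}\int_0^\infty y\,(P_y-I)\,dy .
\]
Integrating the Fourier series of the Poisson kernel term by term gives the
scalar analog
\begin{equation}\label{scal}
 f^2=\frac1{12}+\frac1{2\pi^2}\int_0^\infty
 y\Bigl(\frac{\sinh y}{\cosh y+\cos2\pi f}-1\Bigr)dy .
\end{equation}
Let $J=T(\cos2\pi f)$, and let $\Pi$ be the sum of the projections on the
first and the last coordinate. Direct multiplication shows that
$P_y=\sinh y\,(\cosh y\,I+J-\frac12e^{-y}\Pi)^{-1}$.

The matrix $J$ has eigenvectors $v^{(k)}$ and eigenvalues
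$\cos\frac{\pi k}{N+1}$. The matrix $J'=J-\frac12\Pi$ has eigenvectors
$(\sin\frac{\pi k(n-1/2)}{N})_n$ and eigenvalues $\cos\frac{\pi k}{N}$, for
$1\le k\le N$. Inversion reverses the order of positive definite matrices, so
\[
 \sinh y\,(\cosh y\,I+J)^{-1}\preceq P_y\preceq
 \sinh y\,(\cosh y\,I+J')^{-1}.
\]
We integrate and apply \eqref{scal} to each eigenvalue. The result is
$D\preceq A\preceq D'$, where $D'$ has eigenvalues $\bar\lambda_k$.
\end{proof}

The next lemma makes the bias estimate of \cite[Lemma 3.4]{RS95} uniform
in $k$.

\begin{lemma}\label{sine}
For $k\le N/2$, $v^{(k)T}(A-D)v^{(k)}\le Ck^2/N^3$ with an absolute
constant $C$.
\end{lemma}

\begin{proof}
Let $V=e^*v^{(k)}$, $f_k=k/(2N+2)\le\frac14$ and
$y(f)=\cos2\pi f-\cos2\pi f_k$. Then $yV$ is the transform of a sequence
which vanishes except at $n=0$ and $n=N+1$, where its modulus is
$v^{(k)}_1/2$. Thus $\int y|V|^2=0$ and $\int y^2|V|^2=O(k^2/N^3)$. As a
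function of $\cos2\pi f$, $f^2$ is bounded on $[-1,1]$ and smooth on
$(-1,1]$. Hence $f^2\le f_k^2+C_ky+C'y^2$ with $C'$ absolute. Integrate this
against $|V|^2$.
\end{proof}

In Case 3, we also need a lower bound for symbols which are quadratic only
near their zeros. It is proved in the Appendix.

\begin{lemma}\label{loc}
Fix $C>0$, $0<a\le\frac14$ and a finite set $Y$ of frequencies whose mutual
distances are at least $2a$. There is a constant $C'$ such that, for large
$N$ and $1\le k\le CN^{4/5}$, at most $|Y|(k-1)$ eigenvalues of
$T(\dist(f,Y)^2\wedge a^2)$ are smaller than $\bar\lambda_k-C'N^{-13/10}$.
\end{lemma}

\section{Comparison of Two Truncations}

For a halfwidth $w>0$ and $s\ge0$, define
\[
 \Psi_w(s)=\frac{(1-s/w^2)_+^2}{(1+\tau s)^2},\qquad
 \Gamma_N(w)=N\int\Psi_w(f^2)\,df .
\]
Convex estimators will be governed by $\tr\Psi_w(T(p))$, in which the
eigenvalues of $T(p)$ are cut off at $w^2$. General estimators will be
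governed by $\tr\Psi_w(T(p\wedge w^2))$, in which the symbol is cut off
first. We compare both traces with $\Gamma_N(w)$.

With $\alpha=\tau w^2$ and $0\le y\le1$,
\begin{equation}\label{series}
 \Psi_w\bigl(w^2(1-y)\bigr)=\frac{y^2}{(1+\alpha)^2}
 \sum_{m\ge0}(m+1)\Bigl(\frac{\alpha y}{1+\alpha}\Bigr)^m .
\end{equation}
This function of $y$ is convex, and it stays convex when the term $m=0$ is
removed.

\begin{lemma}\label{crude}
For all $N$ and $w$,\quad
$\tr\Psi_w(T(f^2\wedge w^2))\le\Gamma_N(w)<1+\tr\Psi_w(A)$.
\end{lemma}

\begin{proof}
The first inequality is \eqref{T2}. The function $\Psi_w$ is nonincreasing
and strictly decreasing near $0$, and $\Psi_w(0)=1$. Hence
$\Gamma_N(w)=2N\int_0^{1/2}\Psi_w(f^2)df<1+\sum_{k=1}^N\Psi_w(\bar\lambda_k)$.
Now use $\lambda_k\le\bar\lambda_k$.
\end{proof}

\begin{lemma}\label{half}
Let $w\asymp N^{-1/5}$. Then both $\sum_k\Psi_w(\bar\lambda_k)$ and
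$\sum_k\Psi_w(\lambda_k)$ equal $\Gamma_N(w)-\frac12+o(1)$, and
\[
 r^{-1}\tr\Psi_w(T(p))\le\Gamma_N(w)-\tfrac12+o(1).
\]
\end{lemma}

\begin{proof}
The function $\Psi_w(f^2)$ is supported in $[-w,w]$, and its derivative is
Lipschitz with constant $O(w^{-2})$. The trapezoidal rule with step $1/2N$
gives
\[
 \tfrac12+\sum_{k\ge1}\Psi_w(\bar\lambda_k)=\Gamma_N(w)+O(1/Nw).
\]
Extend $\Psi_w$ by $1$ to negative arguments. Its Lipschitz constant is
$O(w^{-2})$, and only the indices $k\le4Nw$ matter. Moving each argument by
$O(N^{-13/10})$ therefore changes the sum by $O(N^{-1/10})$. By
Lemma~\ref{eig}, this proves the assertion on $\lambda_k$. The last assertion
follows in the same way from Lemma~\ref{loc} with $Y=Z$ and a small fixed
$a$, since $T(p)\succeq T(p\wedge a^2)$.
\end{proof}

For the second truncation, we use the quadratic term familiar from the strong
Szeg\H{o} theorem,
\[
 \Delta(h)=N\int h^2-\tr[T(h)^2]=\sum_j(|j|\wedge N)\,|\hat h_j|^2 .
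\]

\begin{lemma}\label{szego}
Let $w\asymp N^{-1/5}$ and $\phi(f)=(1-f^2/w^2)_+$. Then
$r^{-1}\Delta(\phi_Z)\to2/\pi^2$, and
\[
 r^{-1}\tr\Psi_w(T(p\wedge w^2))\le\Gamma_N(w)-2/\pi^2+o(1).
\]
\end{lemma}

\begin{proof}
Let $\sigma_0(t)=t^{-1}\sin t$ and $\sigma_1=-\sigma_0'$. Then
$\hat\phi_j=4w\sigma_1(t)/t$ at $t=2\pi wj$. Replacing $|j|\wedge N$ by $|j|$
changes $\Delta(\phi)$ by $O((Nw)^{-2})$. What remains is a Riemann sum for a
continuous function which is $O(t^{-3})$. Since
$(\sigma_0^2+\sigma_1^2)'=-4\sigma_1^2/t$,
\[
 \Delta(\phi)\longrightarrow\frac8{\pi^2}\int_0^\infty
 \frac{\sigma_1(t)^2}{t}\,dt=\frac{2}{\pi^2}.
\]
In Case 3, the supports of the two translates of $\phi$ stay a fixed distance
apart. By \eqref{T3}, their cross term in $\Delta(\phi_Z)$ is $O(w^2)$. This
proves the first assertion.

For large $N$, $p\wedge w^2=w^2(1-\phi_Z)$. We substitute $T(\phi_Z)$ for $y$
in \eqref{series}, keep the term $m=0$ exactly, and apply \eqref{T2} to the
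rest. This bounds the trace by $r\Gamma_N(w)-(1+\alpha)^{-2}\Delta(\phi_Z)$,
and $\alpha\to0$.
\end{proof}

\section{Exact Error Analysis and Optimal Weights}

We begin with a bound for arbitrary competitors. Truncated parabolas are the
classical least favorable perturbations in minimax linear estimation
\cite{SY78,DL91}. Low \cite{L95} used the information inequality to extend
bias--variance bounds to nonlinear estimators. We apply these two ideas to
the finite covariance matrix.

\begin{lemma}\label{dual}
In all three cases, for every $N$ and $w>0$,
\[
 \Kc\le\frac{\gamma}{L^2w^4}+\frac1r\tr\Psi_w(T(p)),\qquad
 \Ka\le\frac{\gamma}{L^2w^4}+\frac1r\tr\Psi_w(T(p\wedge w^2)).
\]
\end{lemma}

\begin{proof}
Let $u$ be $p$ or $p\wedge w^2$, and put $U=T(u)$ and $\Sigma=I+\tau U$.
Since $0\le u(f_0\pm g)\le g^2$, we have $u(f_0)=0$ and $c(u)\le1$. We claim
that every competitor of finite loss determines a matrix $G$ of trace one,
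with $G\succeq0$ if the competitor is convex, such that
\begin{equation}\label{low}
 R_\tau(\Sh)\ge L^2(\tr GU)^2+\rho\tr[(G\Sigma)^2].
\end{equation}
For $\tau=L$, let $G$ be the matrix of the competitor. The right side is then
its mean square error at $S=1+Lu\in\mathcal F$.

For $\tau=0$, let $x^*Gx-\tr G$ be the orthogonal projection of $\Sh$ on the
centered quadratic forms, in $L^2$ of the white noise law. Then
$\Var_1\Sh\ge\rho\tr G^2$. The likelihood ratio of the covariance $I+tH$ with
respect to $I$ has derivative $\rho^{-1}(x^*Hx-\tr H)$ at $t=0$. This is a
derivative in $L^2$, because the difference quotients are bounded by
$C(1+|x|^2)e^{C|t||x|^2}$. By \eqref{mom}, the derivative of the mean of
$\Sh$ in the direction $H$ is $\tr GH$. Taking $h=1$ in \eqref{beta} gives
$\tr G=1$, and taking $h=u$ gives $\beta\ge|\tr GU|$. This proves
\eqref{low}.

Suppose that $\Sh$ is convex and $H\succeq0$. Let $z$ be an independent
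centered Gaussian vector with covariance $H$. By Jensen's inequality,
$\E\Sh(x+\sqrt t\,z)\ge\E\Sh(x)$ for small $t>0$. Hence $\tr GH\ge0$ for all
$H\succeq0$, so $G\succeq0$. The claim is proved.

Now let $G$ have trace one, and assume that $G\succeq0$ or $U\preceq w^2I$.
Then
\begin{align*}
 1&\le w^{-2}\tr GU+\tr G(I-U/w^2)_+\\
 &\le w^{-2}|\tr GU|+\|\Sigma^{1/2}G\Sigma^{1/2}\|_F\,
 \bigl(\tr\Psi_w(U)\bigr)^{1/2}.
\end{align*}
By the Cauchy--Schwarz inequality, the right side of \eqref{low} is at least
the reciprocal of $L^{-2}w^{-4}+\rho^{-1}\tr\Psi_w(U)$. Take $u=p$ for convex
competitors and $u=p\wedge w^2$ for general ones.
\end{proof}

We now define the optimal weights. Let
$\kappa_w(s)=(1-s/w^2)_+/(1+\tau s)^2$, and determine $w$, $\Ks$ and $\mu_k$
by
\begin{equation}\label{weights}
 L^2w^2\sum_{k=1}^N\lambda_k\kappa_w(\lambda_k)=\gamma,\qquad
 \Ks=\sum_{k=1}^N\kappa_w(\lambda_k),\qquad
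 \mu_k=\frac{\kappa_w(\lambda_k)}{\Ks}.
\end{equation}
The left side of the first equation vanishes for $w^2\le\lambda_1$ and then
increases continuously and strictly to infinity. Thus $w$ is unique. The
identities $\kappa_w=\Psi_w+s\kappa_w/w^2$ and
$(1+\tau s)^2\kappa_w^2=\Psi_w$ give
\begin{equation}\label{alg}
 \Ks=\frac{\gamma}{L^2w^4}+\sum_k\Psi_w(\lambda_k),\qquad
 L^2\Bigl(\sum_k\mu_k\lambda_k\Bigr)^2
 +\gamma\sum_k\mu_k^2(1+\tau\lambda_k)^2=\frac{\gamma}{\Ks}.
\end{equation}
We write $\Sh_{\rm MB}$ for the estimate \eqref{mt} with the MB tapers and
the weights \eqref{weights}.

\begin{theorem}\label{thm1}
In Cases 1 and 2, the following hold for every $N\ge1$ and $L>0$.
\begin{quote}
(i) For prescribed weights $\mu_1\ge\cdots\ge\mu_N\ge0$ with sum one, the
loss $R_\tau$ of \eqref{mt} is minimized by $\xi^{(k)}=\nu^{(k)}$.

(ii) $\Kc=\Ks$, and $\Sh_{\rm MB}$ is the only convex competitor which
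attains this value.
\end{quote}
\end{theorem}

\begin{proof}
Let $\Sigma=I+\tau A$. If $Q\succeq0$, then $W_Q\ge0$. The bounds \eqref{up}
and \eqref{low}, with $u=p$ and $G=MQM^*$, then coincide:
\begin{equation}\label{exact}
 R_\tau(\Sh_Q)=L^2(\tr QA)^2+\gamma\tr[(Q\Sigma)^2].
\end{equation}

(i) As in \cite{RS95}, the first term is handled by Fan's inequality
\cite{MO79}: $\tr QH$ is at least the sum of the products of the decreasing
eigenvalues of $Q$ with the increasing eigenvalues of $H$. Next, let $Q$
minimize the second term over the compact set of real symmetric matrices with
eigenvalues $\mu_k$. Differentiating along $e^{tX}Qe^{-tX}$, with $X$
antisymmetric, gives $(Q\Sigma)^2=(\Sigma Q)^2$. Both $Q\Sigma$ and
$\Sigma Q$ are similar to $\Sigma^{1/2}Q\Sigma^{1/2}\succeq0$. They are
therefore the same polynomial in their common square, so $Q$ and $\Sigma$
commute. By the rearrangement inequality, the minimum of $\tr[(Q\Sigma)^2]$ is
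$\sum_k\mu_k^2(1+\tau\lambda_k)^2$. The MB tapers attain the minima of both
terms.

(ii) By \eqref{exact} and \eqref{alg}, $R_\tau(\Sh_{\rm MB})=\gamma/\Ks$. By
Lemma~\ref{dual} and \eqref{alg}, $\Kc\le\Ks$. The right side of \eqref{low}
is strictly convex in $G$, so every optimal convex competitor has the same
$G$ as $\Sh_{\rm MB}$. For $\tau=0$, equality in \eqref{low} also forces
$\Sh-1$ to equal its projection.
\end{proof}

The next theorem removes the convexity restriction.

\begin{theorem}\label{thm2}
In Cases 1 and 2, for every $N\ge1$ and $L>0$,
\[
 \Ks\le\Ka<\Ks+1 .
\]
Equality holds on the left if and only if $\lambda_N\le w^2$, where $w$ is
given by \eqref{weights}.
\end{theorem}

\begin{proof}
The upper bound follows from Lemmas~\ref{dual} and \ref{crude} and from
\eqref{alg}. If $\lambda_N\le w^2$, then $T(p)\preceq w^2I$. The proof of
Lemma~\ref{dual} with $u=p$ then applies to all competitors, and $\Ka=\Ks$.

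Let $\lambda_N>w^2$, so that $\mu_N=0$. Let $Q$ be the matrix of
$\Sh_{\rm MB}$, and put
$Q_t=Q+t(\nu^{(1)}\nu^{(1)T}-\nu^{(N)}\nu^{(N)T})$. The window $W_Q$ is a
nonzero nonnegative trigonometric polynomial, so it is positive almost
everywhere. By dominated convergence, $\int f^2|W_{Q_t}|=\tr Q_tA+o(t)$. With
$b=\tr QA=\gamma/(L^2w^2\Ks)$, the derivative at $t=0$ of the right side of
\eqref{up} is
\[
 2L^2b(\lambda_1-\lambda_N)+2\gamma\mu_1(1+\tau\lambda_1)^2
 =2L^2b(w^2-\lambda_N)<0 .
\]
Since \eqref{up} is an equality at $t=0$, a small $t>0$ reduces the loss.
\end{proof}

We turn to large $N$ and include Case 3. Define
\begin{equation}\label{BN}
 B_N=\inf_{w>0}\Bigl\{\frac{\gamma}{L^2w^4}+\Gamma_N(w)\Bigr\}.
\end{equation}
Since $\Gamma_N(w)\asymp N(w\wedge1)$, for large $N$ the infimum is attained
at some $w_N\asymp N^{-1/5}$, and $B_N\asymp N^{4/5}$. For $\tau=0$ and
$w\le\frac12$ we have $\Gamma_N(w)=16Nw/15$, so that for large $N$
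\[
 B_N=\frac43\Bigl(\frac{15\gamma N^4}{4L^2}\Bigr)^{1/5}\qquad(\tau=0).
\]
Let $\Sh_{\sin}$ be the estimate \eqref{mt} with the sinusoidal tapers, and
with the weights obtained from \eqref{weights} by replacing $\lambda_k$ with
$\bar\lambda_k$. It requires no eigenvalue computation. For $\tau=0$, its
weights have the parabolic form recommended in \cite{RS95}.

\begin{theorem}\label{thm3}
In all three cases, $\Kc=B_N-\frac12+o(1)$. Both $\Sh_{\rm MB}$ and
$\Sh_{\sin}$ have $B_N-\frac12+o(1)$ equivalent tapers.
\end{theorem}

\begin{proof}
Lemmas~\ref{dual} and \ref{half} at $w=w_N$ give $\Kc\le B_N-\frac12+o(1)$.

For the converse, let $Q$ be the matrix of either estimate, and let $l_k$ be
$\lambda_k$ or $\bar\lambda_k$ accordingly. Equations \eqref{weights} and
\eqref{alg} are now read with $l_k$. At $w=sN^{-1/5}$, the left side of the
first equation in \eqref{weights} tends to $4L^2s^5/15$. Its root therefore
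has order $N^{-1/5}$. By Lemma~\ref{half}, $\Ks\asymp N^{4/5}$ and
$\Ks\ge B_N-\frac12+o(1)$. It suffices to prove
\begin{equation}\label{goal}
 R_\tau(\Sh_Q)\le\gamma/\Ks+o(N^{-8/5}).
\end{equation}
Put $\eta=0$ for the MB tapers and $\eta=\tr Q(A-D)$ for the sinusoidal
tapers. By Lemma~\ref{sine}, $\eta=O(N^{-7/5})$. Since $A-D\succeq0$, and the
Frobenius norm of a nonnegative matrix is at most its trace,
\begin{equation}\label{eta}
\begin{aligned}
 \tr QA&\le\sum_k\mu_kl_k+\eta,\\
 \|Q^{1/2}(I+\tau A)Q^{1/2}\|_F
 &\le\Bigl(\sum_k\mu_k^2(1+\tau l_k)^2\Bigr)^{1/2}+\tau\eta .
\end{aligned}
\end{equation}
By \eqref{alg}, both main terms are $O(N^{-2/5})$, and the right side of
\eqref{exact} is at most $\gamma/\Ks+O(N^{-9/5})$. This proves \eqref{goal}
in Cases 1 and 2.

In Case 3, let $X=MQM^*$ and $\Sigma=T(1+\tau p)$. The real symmetric matrix
of the estimate is $(X+\overline X)/2$, so
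\[
 \Var_{1+\tau p}\Sh_Q=\tr[(X\Sigma)^2]
 +\|X^{1/2}\Sigma\overline X^{1/2}\|_F^2 .
\]
Because $\Sigma\preceq M(I+\tau A)M^*$, the first term is at most
$\tr[(Q(I+\tau A))^2]$, which we have already bounded.

For the second term, let $a=\frac12\min(f_0,\frac12-f_0)$. Write
$\Sigma=\Sigma_-+\overline{\Sigma}_-$, where the symbol of $\Sigma_-$ is
$1+\tau p$ on $[-\frac12,0]$ and zero elsewhere. The two resulting parts of
$X^{1/2}\Sigma\overline X^{1/2}$ are transposes of each other. Hence the
second term is at most
\[
 4\mu_1\tr X\Sigma_-^2\le C\mu_1\int_{2a\le|f|\le1/2}W_Q .
\]
By Fan's inequality and Lemma~\ref{loc} with $Y=\{0\}$, we have
$\tr QT(f^2\wedge a^2)\ge\sum_k\mu_k\bar\lambda_k-O(N^{-13/10})$. Together
with \eqref{eta} and $l_k\le\bar\lambda_k$, this gives
\[
 3a^2\int_{2a\le|f|\le1/2}W_Q\le\tr QA-\tr QT(f^2\wedge a^2)=O(N^{-13/10}).
\]
As $\mu_1\le1/\Ks$, the second term is $O(N^{-21/10})$. Now \eqref{goal}
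follows from \eqref{up}.
\end{proof}

\section{Lag Window Estimates with Negative Weights}

Lemmas~\ref{dual} and \ref{szego} show that $\Ka\le B_N-2/\pi^2+o(1)$. To
attain this bound, we keep the spectral window nonnegative but allow the
matrix $Q$ to be indefinite.

Let $w=w_N$ and $\theta(f)=\kappa_w(f^2)$. Let $\Omega$ be the squared
modulus of the transform of the first sinusoidal taper of length
$\lfloor N/2\rfloor$. It is an even nonnegative trigonometric polynomial of
degree less than $N/2$, with integral one. By Lemma~\ref{sine},
$\int f^2\Omega=O(N^{-2})$. Thus $|\hat\Omega_j|\le1$ and
$1-\hat\Omega_j=O(j^2/N^2)$. Define
\begin{equation}\label{lw}
 \Sh_{\rm LW}=\sum_{|j|<N/2}\frac{\hat\theta_j\hat\Omega_j}{\hat\theta_0}\,
 e^{-2\pi ijf_0}\,\frac1{N-|j|}\sum_{n:\,1\le n,\,n+j\le N}x_{n+j}\bar x_n .
\end{equation}
For $\tau=0$, this is Priestley's parabolic window \cite{P62}, cut off
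smoothly at lag $N/2$ and applied to the unbiased sample autocovariances.

\begin{theorem}\label{thm4}
In all three cases, $\Ka=B_N-2/\pi^2+o(1)$, and $\Sh_{\rm LW}$ has
$B_N-2/\pi^2+o(1)$ equivalent tapers.
\end{theorem}

\begin{proof}
It remains to bound the loss of $\Sh_{\rm LW}$. The derivative of the
expression in \eqref{BN} vanishes at $w$. Together with
$\kappa_w=\Psi_w+s\kappa_w/w^2$, this gives
\[
 N\int f^2\theta=\frac{\gamma}{L^2w^2},\qquad N\int\theta=B_N .
\]
Let $q$ be the trigonometric polynomial with
$\hat q_j=\hat\theta_j\hat\Omega_jN/(N-|j|)$ for $|j|<N/2$. Then
$\Sh_{\rm LW}=\Sh_Q$ with $Q=T(q)/B_N$. We have $\tr Q=1$ and
$W_Q=N(\theta*\Omega)/B_N\ge0$.

We first bound the bias. The functions $\theta$ and $\Omega$ are even, and
$\dist(f+g,\mathbb Z)\le|f+g|$. Hence
$\int f^2W_Q\le\gamma/(L^2w^2B_N)+O(N^{-2})$, and
\begin{equation}\label{lwb}
 \frac{B_N^2}{\gamma}L^2\Bigl(\int f^2|W_Q|\Bigr)^2
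 \le\frac{\gamma}{L^2w^4}+o(1).
\end{equation}

For the variance, let $X=T(q_Z)$, $\Sigma=T(1+\tau p)$ and
$d=(1+\tau p)^2-1\ge0$. The estimate equals $x^*Xx/(rB_N)$. By \eqref{mom},
the Cauchy--Schwarz inequality and two applications of \eqref{T1},
\begin{equation}\label{lwv}
 \frac{rB_N^2}{\gamma}\Var_{1+\tau p}\Sh_{\rm LW}=\tr[(X\Sigma)^2]
 \le\tr X^2\Sigma^2\le\tr X^2+\tr T(q_Z^2)T(d).
\end{equation}

For $|j|\le N/2$, we have $N^2/(N-|j|)\le N+|j|+2j^2/N$. Also
$\|\theta'\|_2^2=O(1/w)$. Therefore \eqref{T3} gives
\[
 \tr X^2\le N\int\theta_Z^2+\Delta(\theta_Z)+O(1/Nw).
\]
The functional $\Delta^{1/2}$ is a seminorm, and
$\Delta(h)\le\|h\|_2\|h'\|_2/2\pi$. The difference $\theta-\phi$ is supported
in $[-w,w]$, has size $O(w^2)$ and has derivative $O(w)$. Thus
$\Delta(\theta_Z-\phi_Z)\to0$, and Lemma~\ref{szego} yields
\begin{equation}\label{lw1}
 \tr X^2\le N\int\theta_Z^2+\frac{2r}{\pi^2}+o(1).
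\end{equation}

For the last term of \eqref{lwv}, let $s$ be the signed offset of $f$ from a
nearest point of $Z$. Then $p(f)=s^2$ and $p(f\pm g)\le(s\pm g)^2$.
Consequently $d(f+g)+d(f-g)-2d(f)\le Cg^2$ for $|g|\le\frac12$. Since
$g^2/\sin^2\pi g$ is bounded there, \eqref{T3} gives
\[
 \tr T(q_Z^2)T(d)\le N\int q_Z^2\,d+C'\int q_Z^2 .
\]
For every $j$, $|\hat q_j-\hat\theta_j|\le C|j\hat\theta_j|/N$. Hence
$\|q_Z-\theta_Z\|_2=O(N^{-1}w^{-1/2})$ and $\int q_Z^2=O(w)$. Moreover,
$\|\theta_Zd\|_2=O(w^{5/2})$. Expanding $q_Z^2$ about $\theta_Z^2$, we obtain
\begin{equation}\label{lw2}
 \tr T(q_Z^2)T(d)\le N\int\theta_Z^2\,d+O(w^2)+O(1/Nw)+O(w).
\end{equation}

Finally, $N\int\theta_Z^2(1+d)=r\Gamma_N(w)$. Inserting
\eqref{lwb}--\eqref{lw2} in \eqref{up} gives
\[
 \frac{B_N^2}{\gamma}R_\tau(\Sh_{\rm LW})\le
 \frac{\gamma}{L^2w^4}+\Gamma_N(w)+\frac2{\pi^2}+o(1)
 =B_N+\frac2{\pi^2}+o(1).
\]
Since $B_N\to\infty$, it follows that
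$\gamma/R_\tau(\Sh_{\rm LW})\ge B_N-2/\pi^2+o(1)$.
\end{proof}

Theorems~\ref{thm3} and \ref{thm4} together determine the cost of the sign
restriction in \cite[Theorem~5.2]{RS95}.

\begin{corollary}
For real or complex data, every $f_0$, every $L>0$ and either loss,
\[
 \lim_{N\to\infty}(\Ka-\Kc)=\frac12-\frac2{\pi^2}.
\]
The ratio of the loss of $\Sh_{\rm MB}$, or of $\Sh_{\sin}$, to the infimum
of the loss over all competitors is
$1+\bigl(\frac12-\frac{2}{\pi^2}+o(1)\bigr)/B_N$.
\end{corollary}

\section{Conclusion}

For complex data, and for real data at the two end frequencies, the MB tapers
are exactly minimax for the true mean square error among normalized
nonnegative quadratic estimates, at every sample size. For real data at
interior frequencies, they are optimal in this class up to a vanishing
fraction of one taper. The sinusoidal tapers have the latter property in all
cases.

The MB estimate ceases to be optimal when negative weights are allowed, but
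the largest possible improvement tends to $0.297\ldots$ of a taper, out of a
number of order $N^{4/5}$. For the local loss, this limit applies to all
estimators.

The results assume Gaussian data, a known mean and a given curvature bound
$L$. For the maximal mean square error we have compared quadratic estimators
only, and we make no claim about nonquadratic ones under that loss.

\section{Appendix: Eigenvalues of locally quadratic symbols}

We prove Lemma~\ref{loc} by filtering a vector into one component for each
point of $Y$. Rojas \cite{R27} uses a splitting of this kind for eigenvalues
of fixed index. Here the filters grow in length, so that the bound reaches
indices of order $N^{4/5}$.

\medskip
\begin{proof}
Let $u=\dist(f,Y)^2\wedge a^2$. Fix a smooth periodic function $\chi_0$ with
values in $[0,1]$, equal to one for $|f|\le a/2$ and to zero for
$a\le|f|\le\frac12$. For $0\le\lambda\le a^2/4$,
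\begin{equation}\label{part}
 u(f)-\lambda\ge\sum_{y\in Y}\chi_0(f-y)^2\bigl(\dist(f,y)^2-\lambda\bigr).
\end{equation}
Indeed, at most one of the factors $\chi_0(f-y)$ is nonzero. For that $y$ we
have $u(f)=\dist(f,y)^2$, and the factor equals one if $u(f)<\lambda$. If all
the factors vanish, then $u(f)\ge a^2/4\ge\lambda$.

Let $m=\lceil N^{1/10}\rceil$, and let $\chi$ be the Fourier partial sum of
$\chi_0$ of degree $m$. By smoothness,
$\|\chi-\chi_0\|_\infty=O(m^{-20})=O(N^{-2})$. Hence \eqref{part} holds with
$\chi$ in place of $\chi_0$ after adding some $\epsilon=O(N^{-2})$ to the
left side.

For $\xi\in\mathbb C^N$ and $y\in Y$, the function $\chi(f)\,e(f+y)^*\xi$ is
the transform of a sequence $\xi_y$ supported on $1-m\le n\le N+m$, and
$\xi_y$ depends linearly on $\xi$. Let $A'$ be the matrix $A$ for sample size
$N+2m$. Integrating the modified inequality against $|e(f)^*\xi|^2$ gives
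\[
 \xi^*\bigl(T(u)-(\lambda-\epsilon)I\bigr)\xi\ge
 \sum_{y\in Y}\xi_y^*(A'-\lambda I)\,\xi_y .
\]
Take $\lambda=k^2/(4(N+2m+1)^2)$, which is at most $a^2/4$ for large $N$. By
Lemma~\ref{eig}, the right side is nonnegative whenever each $\xi_y$ is
orthogonal to the first $k-1$ eigenvectors of $A'$. These are $|Y|(k-1)$
linear conditions on $\xi$. Thus at most $|Y|(k-1)$ eigenvalues of $T(u)$ lie
below $\lambda-\epsilon$. Finally,
$\bar\lambda_k-\lambda=O(k^2m/N^3)=O(N^{-13/10})$.
\end{proof}

\end{document}
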